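# Existence and non-existence theorems for vector variational inequalities with moving cones

Claude

*Autonomous unpublished manuscript*

Let $K$ be a weakly compact convex subset of a Banach space, and let the ordering cone $C(x)$ vary with $x\in K$ so that the complement of $-\operatorname{int}C(x)$ has closed graph. We prove that if the graph of $C$ is weakly closed, then the vector variational inequality problem is solvable for every bounded, upper hemicontinuous, weakly monotone operator whose values are compact in the strong operator topology. No complete continuity is required, and the constraint set may also move continuously. If the condition on the graph of $C$ is omitted, every constant operator which is not completely continuous gives a counterexample; in particular, a theorem published by Chen in 1992 is false. If the condition is kept but the operator is only pseudomonotone, there is a counterexample on every $K$ in a separable space which is not norm compact.

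## 1. Introduction

Let $K$ be a nonempty, weakly compact, convex subset of a real Banach space $X$, and let $Y$ be another real Banach space. To each $x\in K$ we attach a closed convex cone $C(x)\neq Y$ with nonempty interior, and we write $D(x)=Y\setminus(-\operatorname{int}C(x))$. For $T\colon K\to 2^{L(X,Y)}\setminus\{\emptyset\}$, the vector variational inequality problem (VVIP) reads

$$\exists x_0\in K\colon\ \forall y\in K,\ \exists A\in Tx_0\ \text{ such that }\ A(y-x_0)\in D(x_0).\tag{1}$$

The problem goes back to Giannessi [**11**]. Its version with a moving cone was studied by Chen [**3**], whose Theorem 2.1 asserts that (1) is solvable under the following hypotheses: $X$ is reflexive, the cones are pointed, their intersection $C_-$ has nonempty interior, $D$ is upper semicontinuous, and $T$ is single-valued, hemicontinuous and monotone with respect to $C_-$.

Daniilidis and Hadjisavvas [**5**] found that the proof, like the one in [**14**], treats the complement of an open convex cone as a weakly closed set. They obtained a solution for upper hemicontinuous, weakly pseudomonotone operators whose values are *norm compact* sets of *completely continuous* operators, assuming (in sequential form) that

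$$\text{the graph of } D \text{ is closed in } (K,\text{weak})\times(Y,\text{norm}).\tag{2}$$

Their example invalidates Chen's proof but does not decide his statement. Later results, such as those in [**12, 13**], assume a weak closedness or weak semicontinuity property. Weak closedness of the graph of $D$, for instance, forces every $C(x)$ to contain a subspace of finite codimension.

We shall instead require weak closedness of the cones themselves:

$$\text{the graph of } C \text{ is closed in } (K,\text{weak})\times(Y,\text{weak}).\tag{3}$$

Both (2) and (3) hold for every constant cone. They also hold for the cones $\{w:\varphi(x)(w)\geqslant\|w\|\}$, if $\varphi\colon K\to Y^*$ is weak-to-norm continuous and $\|\varphi(x)\|>1$.

Under (2) and (3) we solve the VVIP, and its quasi-variational form, for bounded, upper hemicontinuous, weakly monotone operators with values compact in the strong operator topology (Theorem 2). Under (2) alone, solvability for a constant operator, for all $K$ and $C$, is equivalent to its complete continuity (Theorem 3). This disproves Chen's theorem, already for the identity of $\ell_2$. Finally, (2) and (3) together do not suffice for pseudomonotone operators, even Lipschitz ones (Theorem 4). Thus complete continuity cannot be deleted from [**5**, Theorem 1].

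Theorem 2 rests on an existence principle (Theorem 1) for problems which are weakly monotone in one variable and weakly semicontinuous in another. This splitting of the variables is due to Leray and Lions [**15**] and Browder [**2**]. Their passage to weak limits is unavailable here, since the relevant sets are not weakly closed. We use a minimal set argument and a deformation lemma. The choice of directions in that lemma adapts the method of dual averaging from convex optimisation [**20**]. Theorem 1 also gives a fixed point theorem for semicontractions with closed convex values in Hilbert space. The theorems of Markin [**18**] and Lim [**16**] on multivalued nonexpansive mappings require compact values; see [**6**] for a survey.

We now fix our terminology. The space $L(X,Y)$ carries the strong operator topology, and $T$ is *upper hemicontinuous* if it is upper semicontinuous on line segments. It is *bounded* if $\sup\{\|A\|:A\in Tx,\ x\in K\}<\infty$. We call $T$:

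(i) *weakly monotone*, if for all $u,x,y\in K$ and $A\in Tx$ there is $B\in Ty$ with $(B-A)(y-x)\in C(u)$;

(ii) *pseudomonotone* [**5, 14**], if for all $x,y\in K$, $A\in Tx$ and $B\in Ty$, the relation $A(y-x)\in D(x)$ implies $B(y-x)\in D(x)$.

Chen's monotone operators satisfy (i). For $Y=\mathbf R$, (i) is the one-sided Lipschitz condition of [**7**] for $-T$, with constant zero.

We shall use the following known results.

(a) Let $\Gamma$ map a compact Hausdorff space to nonempty convex subsets of a normed space. If every set $\{x:k\in\Gamma(x)\}$ is open, a finite partition of unity gives a continuous selection of $\Gamma$.

(b) If $G(d,k)$ is convex and lower semicontinuous in $d$ on a compact convex set, and concave in $k$ on a convex set, then $\min_d\sup_kG=\sup_k\min_dG$ [**8**].

(c) A nonempty weakly compact set $W\subseteq X$ has a point at which the identity $(W,\text{weak})\to(W,\text{norm})$ is continuous [**19**].

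(d) The closed linear span of $K$ has an equivalent locally uniformly convex norm $|\cdot|$. That is, $2|x|^2+2|x_n|^2-|x+x_n|^2\to0$ implies $|x_n-x|\to0$ [**21**].

(e) If $K$ is not norm compact, there is a Lipschitz mapping $P\colon K\to K$ with $\inf_x\|x-Px\|>0$ [**17**].

## 2. The main results

From now on $K$ carries the weak topology, unless the norm is mentioned. A mapping from $K$ into a normed space is *strongly continuous* if it is weak-to-norm continuous. We write $\Delta$ for the diameter of $K$.

We first consider a function $f\colon K\times K\times K\to\mathbf R$ and a constant $M>0$ with the following properties.

- **(H1)** $f(u,z,\cdot)$ is convex and $M$-Lipschitz, and $f(u,z,z)=0$.
- **(H2)** $f(u,z+s(d-z),d)\geqslant(1-s)f(u,z,d)$ for $s\in[0,1]$.
- **(H3)** For each $z$, the function $(u,d)\mapsto f(u,z,d)$ is lower semicontinuous.
- **(H4)** For all $x,y\in K$, $\limsup f(u,z,y)\leqslant f(x,x,y)$ as $u,z\to x$ in norm.

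We regularise $f$ in its second variable by setting

$$h(u,a,d)=\sup_{z\in K}\big(f(u,z,d)-2M\|z-a\|\big).\tag{4}$$

Three lemmas will be needed.

**Lemma 1.** *The function $h$ is convex and $M$-Lipschitz in $d$, and is lower semicontinuous on $K\times(K,\mathrm{norm})\times K$. We have $|h(u,a,d)|\leqslant M\|a-d\|$, and the supremum in (4) may be restricted to $\|z-a\|\leqslant2\|a-d\|$. Moreover, for $q\in K$ and $s\in[0,1]$,*

$$h(u,(1-s)a+sq,d)\geqslant(1-s)h(u,a,d)-2Ms\|q-d\|.\tag{5}$$

**Proof:** By (H1), the expression in (4) is at most $M\|a-d\|-M\|z-a\|$, and for $z=a$ it is at least $-M\|a-d\|$. This proves the bound and the assertion about the supremum.

Convexity and the Lipschitz property in $d$, as well as lower semicontinuity in $(u,d)$, pass to suprema. Since $h$ is $2M$-Lipschitz in $a$, it is jointly lower semicontinuous.

Finally, given $z$, put $z'=z+s(d-z)$. Then
$$\|z'-(1-s)a-sq\|\leqslant(1-s)\|z-a\|+s\|d-q\|,$$
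and (5) follows from (H2). ∎

**Lemma 2.** *Let $Q\subseteq K$ be nonempty, closed and convex, and let $\varepsilon>0$. There is a function $\psi\colon Q\to[0,\varepsilon/2]$ such that, for each $g\in X^*$, the function $g+\psi$ has a unique minimiser $q(g)$ on $Q$, and $q$ is norm-to-norm continuous.*

**Proof:** Take $\psi=c|\cdot|^2$, with $|\cdot|$ as in (d) and $c>0$ small. Compactness and strict convexity give existence and uniqueness. Let $\|g_n-g\|\to0$, and put $J=g+\psi$, $y_n=q(g_n)$, $y=q(g)$. Since $Q$ is bounded, $J(y_n)\to J(y)$. Hence
$$0\leqslant\frac{\psi(y_n)+\psi(y)}2-\psi\Big(\frac{y_n+y}2\Big)\leqslant\frac{J(y_n)-J(y)}2\to0,$$
and $y_n\to y$ in norm. ∎

By (5), a lower bound for $h(u,a,d)$ is only rescaled when $a$ moves straight towards $d$. If $d$ depends weakly continuously on a parameter, however, this motion need not be strongly continuous. The next lemma achieves almost the same effect by a strongly continuous motion.

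**Lemma 3.** *Let $Q\subseteq K$ be nonempty, closed and convex, and let $\varepsilon>0$. Let $a_0\colon K\to K$ be strongly continuous, and let $p\colon K\to K$, $\beta\colon K\to\mathbf R$ and $\tau\colon K\to[0,\infty)$ be continuous, with $h(x,a_0(x),p(x))>\beta(x)$ for all $x$. Then there is a strongly continuous $a\colon K\to K$ such that*

$$(1+\tau(x))\,a(x)\in a_0(x)+\tau(x)Q\quad\text{for all }x,\tag{6}$$

*and such that, whenever $\tau(x)=0$ or $p(x)\in Q$,*

$$(1+\tau(x))\,h(x,a(x),p(x))>\beta(x)-\varepsilon.\tag{7}$$

**Proof:** We identify the continuous affine functions on $X$ with $X^*\times\mathbf R$. Note that if $G$ is lower semicontinuous on $K\times K$, then $\{x:G(x,d)>0\text{ for all }d\in K\}$ is open, by compactness of $K$.

For each $x$, consider the continuous affine functions $\ell$ such that $\ell<h(x,a_0(x),\cdot)$ on $K$ and $\ell(p(x))>\beta(x)$. They form a convex set, which is nonempty by the Hahn–Banach theorem. For fixed $\ell$, both conditions are open in $x$. By (a), there is a strongly continuous selection $x\mapsto\ell^x$.

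Let $\psi$ and $q$ be as in Lemma 2, and put $\mu(m)=\min_Q(m+\psi)$ for affine $m$. We construct numbers $0=t_0<t_1<\dots\leqslant1$, strongly continuous mappings $a_j\colon K\to K$, and strongly continuous families of affine functions $m_j^x$. Writing $w_j=1+t_j\tau$, we require that $m_j^x=0$ if $\tau(x)=0$, and that for all $x$

$$w_j(x)a_j(x)\in a_0(x)+t_j\tau(x)Q,\tag{8}$$

$$\ell^x+m_j^x<w_j(x)\,h(x,a_j(x),\cdot)\quad\text{on }K,\tag{9}$$

$$\mu(m_j^x)\geqslant-\varepsilon t_j/2.\tag{10}$$

For $j=0$ these hold with $m_0^x=0$.

Fix $\kappa>2M\max\tau$. Call $s>0$ *admissible* for a strongly continuous $g\colon K\to X^*$ if
$$\|q(g(x)+k)-q(g(x))\|\leqslant\frac{\varepsilon}{2\kappa}\quad\text{for all }x\in K,\ \|k\|\leqslant\kappa s.$$
The set $g(K)$ is norm compact and $q$ is continuous. Hence there is $r>0$ such that every $s\leqslant r$ is admissible for every mapping within uniform distance $r$ of $g$.

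Suppose that stage $j$ has been reached and $t_j<1$. Let $g_j(x)$ be the linear part of $m_j^x$, and let $q_j(x)=q(g_j(x))$. Let $s_j$ be the largest of the numbers $1,\frac12,\frac14,\dots$ which is admissible for $g_j$. Put
$$s=\min(s_j,1-t_j),\qquad t_{j+1}=t_j+s,\qquad a_{j+1}=\frac{w_ja_j+s\tau q_j}{w_{j+1}}.$$
Then $a_{j+1}$ is strongly continuous, takes values in $K$ and satisfies (8).

Fix $x$, and omit it as an argument where possible. For $d\in K$ and $k\in X^*$ with $\|k\|\leqslant2M$, let
$$G(x,d,k)=w_{j+1}h(x,a_{j+1},d)-\ell^x(d)-m_j^x(d)-s\tau\,k(d-q_j).$$
By (5) and (9),
$$\max_kG(x,d,k)\geqslant w_jh(x,a_j,d)-\ell^x(d)-m_j^x(d)>0$$
for every $d$. By (b), there is a single $k$ with $G(x,d,k)>0$ for all $d\in K$. The set of such $k$ is convex, and for fixed $k$ the condition is open in $x$. So (a) gives a strongly continuous choice $x\mapsto k^x$. Define
$$m_{j+1}^x(d)=m_j^x(d)+s\tau(x)\,k^x(d-q_j(x)).$$
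Then (9) holds at stage $j+1$, and $\|g_{j+1}(x)-g_j(x)\|\leqslant\kappa s$. With $q'=q(g_{j+1}(x))$, admissibility gives
$$\mu(m_{j+1}^x)=(m_j^x+\psi)(q')+s\tau\,k^x(q'-q_j)\geqslant\mu(m_j^x)-\varepsilon s/2.$$
This is (10).

We claim that $t_j=1$ for some $j$. Otherwise $s=s_j$ at every stage and $\sum s_j\leqslant1$. Then $(g_j)$ converges uniformly to a strongly continuous mapping. By the observation on admissibility, the $s_j$ are bounded away from zero, which is absurd.

When $t_j=1$, put $a=a_j$. Then (8) is (6). By (10) and $\psi\leqslant\varepsilon/2$, we have $m_j^x\geqslant-\varepsilon$ on $Q$. Evaluating (9) at $p(x)$ yields (7). ∎

**Theorem 1.** *If $f$ satisfies* (H1)–(H4), *there is $x_0\in K$ such that $f(x_0,x_0,y)\geqslant0$ for all $y\in K$.*

**Proof:** Call a closed set $W\subseteq K$ *movable* if there is a strongly continuous $a\colon K\to K$ such that $h(x,a(x),x)>0$ for all $x\in W$. The empty set is movable. The set $K$ is not, since any such $a$ has a fixed point $x$ by Tychonoff's theorem, and $h(x,x,x)=0$.

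For given $a$, the set $\{x:h(x,a(x),x)>0\}$ is open. By compactness, the intersection of a chain of closed non-movable sets is therefore non-movable. Zorn's lemma gives a minimal closed non-movable set $W$, which is nonempty. Let $x_0\in W$ be a point as in (c). We show that it has the required property.

Suppose that $f(x_0,x_0,y)<0$ for some $y\in K$. By (H4) there are $\delta,\rho>0$ such that

$$f(u,z,y)\leqslant-\delta\quad\text{if }\|u-x_0\|\leqslant13\rho,\ \|z-x_0\|\leqslant13\rho.\tag{11}$$

Choose an open set $V\ni x_0$ with $\|x-x_0\|\leqslant\rho$ on $W\cap V$. By minimality, $W\setminus V$ is movable by some mapping $a_0$. Since $W\setminus V$ is compact, it is contained, for some $\eta>0$, in the open set
$$U=\{x\in K:h(x,a_0(x),x)>2\eta\}.$$
Let $\chi\colon K\to[0,2]$ be continuous, equal to $0$ on $W\setminus V$ and to $2$ outside $U$.

Put $\tau_0=\Delta/\rho$. Choose $\theta\in(0,1)$, and then $\tau_1\geqslant\tau_0$, such that

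$$\theta\Delta\leqslant\rho,\qquad M\theta\Delta\leqslant\frac{\eta}{2(1+\tau_0)},\qquad\frac{M\Delta+1+\eta/2}{1+\tau_1}\leqslant\theta\delta.\tag{12}$$

Define $Q=\{d\in K:\|d-x_0\|\leqslant2\rho\}$ and
$$p(x)=x+\theta(y-x),\qquad\tau=\tau_1\min(\chi,1),\qquad\beta=\eta-(\eta+M\Delta+1)\max(\chi-1,0).$$
On $U$ we have $h(x,a_0(x),p(x))>2\eta-M\theta\Delta\geqslant\beta(x)$. Outside $U$ we have $h(x,a_0(x),p(x))\geqslant-M\Delta>\beta(x)$. So Lemma 3 applies with $\varepsilon=\eta/2$ and gives a mapping $a$.

Let $x\in W$. If $\tau(x)>0$, then $x\in V$, so $\|x-x_0\|\leqslant\rho$ and $p(x)\in Q$. Thus (7) holds at every $x\in W$. We write $a,p,\tau,\beta$ for the values at $x$ and consider two cases.

(α) Let $\tau<\tau_0$. Then $\chi(x)<1$ and $\beta=\eta$. By (7) and (12),
$$h(x,a,x)\geqslant h(x,a,p)-M\theta\Delta>\frac{\eta}{2(1+\tau_0)}-M\theta\Delta\geqslant0.$$

(β) Let $\tau\geqslant\tau_0$. By (6), $\|a-x_0\|\leqslant3\rho$, so $\|a-p\|\leqslant5\rho$. By Lemma 1, only points $z$ with $\|z-x_0\|\leqslant13\rho$ are needed to compute $h(x,a,p)$. For these, convexity and (11) give $f(x,z,p)\leqslant(1-\theta)f(x,z,x)-\theta\delta$. Consequently
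$$(1-\theta)h(x,a,x)\geqslant\theta\delta+h(x,a,p)>\theta\delta+\frac{\beta-\eta/2}{1+\tau}.$$
If $\beta=\eta$, the right side is positive. Otherwise $\tau=\tau_1$, and it is nonnegative by (12), since $\beta\geqslant-M\Delta-1$.

In both cases $h(x,a(x),x)>0$. So $W$ is movable, a contradiction. ∎

We now return to the VVIP. A *moving constraint* will mean a multifunction $E\colon K\to2^K$ with nonempty convex values and closed graph, which is lower semicontinuous from the weak to the norm topology. The choice $E(x)=K$ corresponds to (1).

**Theorem 2.** *Suppose that the cones satisfy (2) and (3). Let $T$ be bounded, upper hemicontinuous and weakly monotone, with values compact in the strong operator topology. Then the VVIP has a solution. More generally, for every moving constraint $E$ there is $x_0\in E(x_0)$ such that*
$$\forall y\in E(x_0),\ \exists A\in Tx_0\ \text{ such that }\ A(y-x_0)\notin-\operatorname{int}C(x_0).$$

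**Proof:** By (2), the set $\{(u,w):w\in\operatorname{int}C(u)\}$ is open in $K\times Y$. A finite partition of unity therefore gives a strongly continuous $e\colon K\to Y$ and $r>0$ such that $C(u)$ contains the ball of radius $r$ about $e(u)$. We use the scalarising function of [**10, 4**],
$$\xi_u(w)=\inf\{t\in\mathbf R:te(u)-w\in C(u)\}.$$
It is sublinear, $(1/r)$-Lipschitz and increasing for the order of $C(u)$. Also
$$\xi_u(w)\leqslant t\iff te(u)-w\in C(u),\qquad\xi_u(w)<t\iff te(u)-w\in\operatorname{int}C(u).$$
By (3), $\xi$ is jointly lower semicontinuous when $Y$ has the weak topology. By (2), it is jointly upper semicontinuous when $Y$ has the norm topology. Furthermore, $w\in D(u)$ if and only if $\xi_u(w)\geqslant0$.

Set $F(u,z,v)=\max_{A\in Tz}\xi_u(Av)$. Since $T$ is bounded, $F$ is sublinear and $M_0$-Lipschitz in $v$, for some $M_0$ independent of $u$ and $z$. Weak monotonicity gives

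$$F(u,x,y-x)\leqslant F(u,y,y-x)\quad\text{for all }u,x,y\in K.\tag{13}$$

Next, let $\varrho(u,d)=\operatorname{dist}(d,E(u))$. This function is convex and $1$-Lipschitz in $d$. It is jointly lower semicontinuous because the graph of $E$ is compact. It is upper semicontinuous in $u$ because $E$ is lower semicontinuous. In particular it is continuous on $K\times(K,\text{norm})$. Define
$$f(u,z,d)=F(u,z,d-z)+(M_0+1)\big(\varrho(u,d)-\varrho(u,z)\big).$$

Properties (H1) and (H3) follow from what has just been said. Property (H2) follows from (13), positive homogeneity, and the convexity of $\varrho(u,\cdot)$.

For (H4) it suffices to treat the first term of $f$. Let $v=y-x$, fix $t\in(0,1)$, and put $y_t=x+tv$. As $z\to x$ in norm, both $y-z$ and $v_z=(y_t-z)/t$ tend to $v$. By (13), uniformly in $u$,
$$F(u,z,y-z)\leqslant F(u,z,v_z)+o(1)\leqslant F(u,y_t,v_z)+o(1)\leqslant F(u,y_t,v)+o(1).$$
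The set $\{Av:A\in Ty_t\}$ is norm compact, so $F(\cdot,y_t,v)$ is upper semicontinuous. Thus
$$\limsup_{u,z\to x}F(u,z,y-z)\leqslant F(x,y_t,v).$$
Upper hemicontinuity gives $\limsup_{t\to0}F(x,y_t,v)\leqslant F(x,x,v)$, and (H4) follows.

Let $x_0$ be given by Theorem 1. Taking for $y$ a point of $E(x_0)$ nearest to $x_0$, we get $0\leqslant f(x_0,x_0,y)\leqslant-\varrho(x_0,x_0)$. Hence $x_0\in E(x_0)$. For every $y\in E(x_0)$ we then have $F(x_0,x_0,y-x_0)\geqslant0$, which is the assertion. ∎

Theorem 1 also has the following consequence.

**Corollary.** *Let $X$ be a Hilbert space, and let $N(u,z)$ be a nonempty closed convex subset of $K$ for all $u,z\in K$. Suppose that, for the Hausdorff metric, each $N(u,\cdot)$ is nonexpansive and each $N(\cdot,z)$ is continuous on $(K,\mathrm{weak})$. Then $x_0\in N(x_0,x_0)$ for some $x_0\in K$.*

**Proof:** Put $f(u,z,d)=\max_{w\in N(u,z)}\langle z-w,d-z\rangle$. Property (H1) is clear. Replacing $N(u,z)$ by a set at Hausdorff distance $\varepsilon$ changes this maximum by at most $\Delta\varepsilon$, which gives (H3) and (H4).

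Let $z'=z+s(d-z)$ with $s>0$, and let $w\in N(u,z)$. There is $w'\in N(u,z')$ with $\|w'-w\|\leqslant\|z'-z\|$. Then $\langle z'-w',d-z\rangle\geqslant\langle z-w,d-z\rangle$, which gives (H2).

Let $x_0$ be given by Theorem 1, and let $y$ be its projection onto $N(x_0,x_0)$. Then $0\leqslant f(x_0,x_0,y)=-\|y-x_0\|^2$. ∎

The next theorem shows that (3) cannot be omitted from Theorem 2.

**Theorem 3.** *For $A\in L(X,Y)$ the following are equivalent:*

- **(α)** *$A$ is completely continuous;*
- **(β)** *the VVIP for the constant operator $Tx=\{A\}$ is solvable for every weakly compact convex $K\neq\emptyset$ and every family of cones satisfying (2).*

*If $A$ is not completely continuous, the counterexample can be chosen so that the cones are pointed, their intersection has nonempty interior, and every $x\in K$ has a weak neighbourhood on which $D(x')\subseteq D(x)$.*

**Proof:** The implication (α)⇒(β) is contained in [**5**, Theorem 1].

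Suppose that $A$ is not completely continuous. There is a weakly null sequence $(x_n)_{n\geqslant1}$ with $\|Ax_n\|=1$. By the Bessaga–Pełczyński selection principle [**1**], we may assume that $(Ax_n)$ is a basic sequence. So there is a bounded sequence $(f_n)$ in $Y^*$ with $f_n(Ax_m)=\delta_{nm}$. Let
$$K=\Big\{\sum_nc_nx_n:\ c_n\geqslant0,\ \sum_nc_n\leqslant1\Big\}.$$
This is the image of a weak\* compact convex subset of $\ell_1$ under a weak\*-to-weak continuous linear mapping. It is therefore weakly compact and convex. The coefficients of $x\in K$ are $c_n=f_n(Ax)$.

The continuous linear functional $\sigma(x)=\sum2^{-n}f_n(Ax)$ maps $K\setminus\{0\}$ into $(0,\frac12]$. Put $I(0)=\{1,2,\dots\}$, and for $x\neq0$ put
$$I(x)=\{n\geqslant1:2^{-n-1}\leqslant\sigma(x)\leqslant2^{-n}\}.$$
With $\varphi_n=-f_{n+2}-\frac13f_1$, define
$$C(x)=\{w\in Y:\varphi_n(w)\geqslant\|w\|/20\ \text{ for all }n\in I(x)\}.$$
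These cones are closed, convex and pointed. For $x'$ in a weak neighbourhood of $x$ we have $I(x')\subseteq I(x)$, and hence $D(x')\subseteq D(x)$. Since $D(x)$ is norm closed, (2) holds.

We have $\varphi_n(-Ax_1)=\frac13$ for every $n$, and $(\varphi_n)$ is bounded. So $-Ax_1$ is interior to $C(0)$, which is the intersection of all the cones. In particular, $0$ is not a solution.

Now let $x=\sum c_nx_n\neq0$. The set $J=\{n+2:n\in I(x)\}$ has one or two elements, and $1\notin J$. Put $r=1-\sum_{j\in J}c_j$. If $r=0$, then $\sigma(x)\leqslant2^{-n-2}$ for $n=\min I(x)$, which is impossible. Thus $r>0$. The point
$$y=\sum_{j\in J}\Big(c_j+\frac r{|J|}\Big)x_j$$
belongs to $K$, and $\|A(x-y)\|\leqslant2r$. Since $c_1\leqslant r$, for each $n\in I(x)$ we have
$$\varphi_n(A(x-y))=\frac r{|J|}-\frac{c_1}3\geqslant\frac r6>\frac{\|A(x-y)\|}{20}.$$
Hence $A(y-x)\in-\operatorname{int}C(x)$, and $x$ is not a solution. ∎

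It remains to examine pseudomonotone operators. Let $X$ be separable, and fix an injective compact operator $L\colon X\to\ell_2$ with $\|L\|\leqslant1$. For instance, take $Lx=(2^{-n}x_n^*(x))_n$, where $(x_n^*)$ is a sequence of unit functionals separating points. In $Y=\mathbf R\times\ell_2\times X$ consider the pointed cones

$$C(x)=\{(t,z,w):t\geqslant0,\ \|z-tLx\|^2+\|w\|^2\leqslant t^2\}.\tag{14}$$

Since $L$ is strongly continuous on $K$ and norms are weakly lower semicontinuous, these cones satisfy both (2) and (3).

**Theorem 4.** *Let $X$ be separable and let the cones be given by (14). The VVIP is solvable for every single-valued, Lipschitz, pseudomonotone operator $T\colon K\to L(X,Y)$ if and only if $K$ is norm compact.*

**Proof:** If $K$ is norm compact, so are the sets $\{x:T(x)(y-x)\in D(x)\}$, $y\in K$. They have a common point by [**5**, Lemma 1].

Suppose that $K$ is not norm compact, and let $P$ be as in (e). The unit vector field $n(y)=(y-Py)/\|y-Py\|$ is Lipschitz, with some constant $l\geqslant1$. Put $\varepsilon=1/(160l)$. For $y\in K$ and $v\in X$, define
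$$\lambda_y=\|Ln(y)\|\in(0,1],\qquad\nu_y=\frac{Ln(y)}{\lambda_y},\qquad b_y=(1-4\varepsilon^2\lambda_y^6)^{1/2}\geqslant\tfrac12,$$
$$\gamma_y(v)=\langle Ln(y),Lv\rangle,\qquad R_yv=\lambda_y^2v-\gamma_y(v)n(y),$$
and set
$$T(y)v=\big(\gamma_y(v),\ \gamma_y(v)(Ly-b_y\nu_y),\ 2R_yv\big).$$
The mapping $z\mapsto z\otimes z/\|z\|$ is Lipschitz on $\ell_2\setminus\{0\}$. It follows that $T$ is bounded and Lipschitz in the operator norm.

By (14), $T(y)v\in\operatorname{int}C(x)$ if and only if

$$\gamma_y(v)>0\quad\text{and}\quad4\|R_yv\|^2<\gamma_y(v)^2\big(1-\|b_y\nu_y+L(x-y)\|^2\big).\tag{15}$$

In particular, $T(x)v\in\operatorname{int}C(x)$ if and only if
$$G(x,v):=\varepsilon\lambda_x^3\gamma_x(v)-\|R_xv\|>0.$$
Since $G(x,n(x))=\varepsilon\lambda_x^5>0$, we have $T(x)(Px-x)\in-\operatorname{int}C(x)$ for every $x$. So the VVIP has no solution.

Pseudomonotonicity means that $T(y)(x-y)\in\operatorname{int}C(x)$ implies $T(x)(x-y)\in\operatorname{int}C(x)$. Write $x=y+tv$ with $t>0$ and $\|v\|=1$, and assume (15). Abbreviate $\lambda=\lambda_y$, $\gamma=\gamma_y(v)$ and $R=\|R_yv\|$.

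By (15), $R<\gamma/2$. Since $\lambda^2\leqslant R+\gamma$, it follows that $\gamma\geqslant\lambda^2/2$. Therefore
$$\|b_y\nu_y+tLv\|^2\geqslant b_y^2+2b_yt\gamma/\lambda\geqslant b_y^2+t\lambda/2.$$
Substituting this in (15), we obtain
$$(\varepsilon\lambda^3\gamma)^2-R^2>t\lambda\gamma^2/8.$$
In particular $\varepsilon\lambda^3\gamma+R<2\varepsilon\lambda^3\gamma$, and division gives
$$G(y,v)>\frac{t\gamma}{16\varepsilon\lambda^2}\geqslant\frac t{32\varepsilon}=5lt.$$

As functions of $y$, both $\lambda_y^3\gamma_y(v)$ and $R_yv$ are $4l$-Lipschitz. So $G(\cdot,v)$ is $5l$-Lipschitz, and $G(x,v)>0$, as required. ∎

**Remark 1.** Take $X=Y=\ell_2$ and let $A$ be the identity in Theorem 3. The resulting multifunction $D$ is upper semicontinuous for both the weak and the norm topology of $K$, and a constant operator is monotone and hemicontinuous. Thus [**3**, Theorem 2.1] is false.

More precisely, let $X$ be reflexive, and let upper semicontinuity of $D$ refer to the weak topology of $K$. By Theorem 3 and [**5**, Theorem 1], Chen's assertion holds for the pair $(X,Y)$ if and only if every operator from $X$ to $Y$ is compact. By Pitt's theorem [**1**], it holds for $(\ell_p,\ell_q)$, $1<p,q<\infty$, exactly when $p>q$.

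**Remark 2.** Theorem 4 concerns pseudomonotonicity as defined in [**5**], where the cone is taken at an endpoint of the segment. We have not decided whether Theorem 2 extends to operators which are pseudomonotone with respect to each cone $C(u)$ separately. Nor do we know whether the boundedness of $T$ can be dropped from Theorem 2.
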